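# Bayes-Optimal Inference on Graphs using Weak Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of hidden vertex labels from a noisy measurement on each edge of a graph and a weak prediction at each vertex. The optimal estimator needs the marginals of the posterior, which are intractable in the worst case. We show that at every noise level there is a constant $\Delta$ such that the posterior is tractable on **every** graph of minimum degree at least $\Delta$. With high probability, we find its exact mode in polynomial time, and obtain its marginals, partition function and samples to inverse-polynomial accuracy. This holds for synchronization over any finite group, and more generally for any noisy edge channel that is sensitive to each endpoint. When the edge measurements are sufficiently accurate, no assumption on the graph is needed. At any noise level and on any graph, the gap between efficient and optimal estimation is at most a constant times the number of low-degree vertices, up to a negligible term. Our algorithms start from votes at high-degree vertices and repair them into an exact answer.

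## 1 Introduction

Many tasks in structured prediction, community detection and synchronization ask us to label the vertices of a graph from noisy pairwise data. The statistically optimal rule is to give each vertex its most likely label under the posterior. The difficulty lies in computing that rule.

Globerson et al. (2015) introduced a binary model with edge and vertex noise, and asked which inference problems are actually easy. They and Foster et al. (2018) avoid the posterior, and reach the optimal error up to constant or logarithmic factors on particular graph families. El Alaoui and Montanari (2021) asked whether the information–computation gap seen on random graphs also occurs on other graphs. With side information, they ruled it out on amenable graphs such as grids. For local algorithms, they exhibited it on random regular graphs.

We pursue three directions. The first concerns graphs that need not be amenable.

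> *Is there a condition on the graph, involving neither its geometry nor its expansion, that makes the posterior tractable at any given noise level?*

Our starting point comes from learning-augmented optimization. Aamand et al. (2025) let every edge supply a weak prediction for each endpoint. Vertices above a constant degree threshold follow their votes, and the remaining instance is solved separately. A vertex of degree $d$ errs with probability exponentially small in $d$, which pays for its whole neighborhood. Inference problems contain such predictions implicitly, since the measurement on $uv$ and the prediction at $u$ together give a vote on $v$. Voting, however, mislabels a constant fraction of the vertices.

> *Can the heavy/light principle produce an exact answer?*

The last direction concerns graphs that satisfy no assumption at all.

> *How large can the information–computation gap be on a given graph?*

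| Graphs | Noise | Earlier Hamming error | Our Hamming error | Reference |
|---|---|---|---|---|
| Minimum degree $\ge\Delta$ | any | $o(n)$ at degree $\Omega(\log n)$ | $\mathrm{OPT}+\eta$ at constant degree | Theorem 6.1(a) |
| All | accurate edges | $\tilde O(\mathrm{OPT})$ on special families | $\mathrm{OPT}+\eta$ | Theorem 6.1(a) |
| All | any | $\mathrm{OPT}+o(n)$ if amenable | $\mathrm{OPT}+O(n_{<4\Delta})+\eta$ | Theorem 6.1(b) |

*Table 1. Expected number of mislabeled vertices in time polynomial in $n/\eta$. OPT is the Bayes error, and $n_{<4\Delta}$ counts the vertices of degree below $4\Delta$. The two bounds in the last row are incomparable.*

### Our Contributions

**Direction 1:** We work in the following model.

**Definition 1.1 (Observation Model).** Let $G=(V,E)$ be a simple graph on $n$ vertices, with edges oriented arbitrarily. Let $x\in\Sigma^V$ be a hidden labeling, where $|\Sigma|=q\ge2$. Independently, each edge $e=(u,v)$ reports $Y_e\sim Q(\cdot\mid x_u,x_v)$, and each vertex reports a prediction $z_v\sim P(\cdot\mid x_v)$. Both channels are known and have finite output alphabets. We assume:

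- $Q$ has positive entries and is *separating*: changing exactly one of the two labels changes the distribution $Q(\cdot\mid a,b)$.
- The distributions $P(\cdot\mid a)$, $a\in\Sigma$, are linearly independent.

This includes noisy synchronization over any finite group, with an arbitrarily small random fraction of labels revealed. It also includes the *binary model* of Globerson et al. There the labels are $\pm1$, $Y_{uv}=x_ux_v$ with probability $1-p=1/2+\gamma$, and $z_v=x_v$ with probability $1/2+\varepsilon$.

Section 2 defines constants $\Delta$, $I$ and $B$ from the channels alone. We compute the posterior (Theorems 4.1 and 5.1) in each of two cases:

- **Case H (heavy vertices).** The minimum degree of $G$ is at least $\Delta$. In the binary model with $\gamma\le1/4$, we have $\Delta=O\big(\log^2(1/\gamma\varepsilon)/(\gamma\varepsilon)^2\big)$.
- **Case E (accurate edges).** $G$ is arbitrary and $I\ge B$. In the binary model it suffices that $p\le\varepsilon^C$ for an absolute constant $C$.

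Case E covers the regime of Globerson et al. and Foster et al., where $\varepsilon$ is fixed and $p$ is a small constant. Marginal inference is minimax optimal in that model (Globerson et al., 2015). So in this regime the minimax error itself is attainable in polynomial time on every graph, up to an additive $1/\mathrm{poly}(n)$.

**Direction 2:** We extend the notion of degree from vertices to *moves*, that is, to changes of a labeling on a set of vertices. The cost of a move counts the observations that can detect it. Heavy moves are contradicted by the data, and light moves are few enough to list.

> **Figure 1. A framework for exact inference from votes.**
> 1. Select heavy vertices as roots, and label them by votes.
> 2. Insert the other vertices and the edges one at a time, then withdraw the votes. After each update, restore optimality by a light move.
> 3. Expand the posterior around the resulting mode, keeping only light moves.

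Three difficulties must be handled.

- **Dependent votes.** A prediction $z_u$ is shared by all neighbors of $u$, so one error may corrupt many votes. We choose the roots so that each vertex votes a bounded number of times.
- **Counting.** Degrees are unbounded, and a large set may have a single boundary edge. We count moves by designing a random process that generates each one with sufficient probability.
- **A reference that depends on the noise.** Concentration holds around $x$, while the algorithm works around its own labeling. We transfer the needed inequality from $x$ to every maximizer.

**Direction 3:** Theorem 6.1(b) shows that a gap of order $n$ requires a linear number of vertices of degree below $4\Delta$. We do not decide which of those graphs have a gap. Some degree assumption is expected to be necessary, since the random regular example of El Alaoui and Montanari satisfies Definition 1.1. We also do not cover non-separating channels, such as same/different measurements with three or more labels. Our absolute constants are large and have not been optimized.

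**Organization.** Section 2 fixes notation and Section 3 discusses earlier work. Sections 4, 5 and 6 treat MAP inference, marginal inference and Hamming error. The lemmas of Section 4 are proved in Appendix B.

## 2 Preliminaries

Write $Q_e(\cdot\mid y)$ for the distribution of $Y_e$ under a labeling $y$. Under the uniform prior, the posterior is $\mu(y)\propto e^{H(y)}$, where
$$H(y)=\sum_{e\in E}\ln Q_e(Y_e\mid y)+\sum_{v\in V}\ln P(z_v\mid y_v).$$
The value $-\infty$ is allowed, but $H(x)$ is finite almost surely. We study three tasks.

- **MAP Inference.** Find a maximizer of $H$.
- **Marginal Inference.** Compute the marginals $\mu_v$ and the partition function $\sum_y e^{H(y)}$, and sample from $\mu$.
- **Hamming Error.** For uniformly random $x$, minimize the expected number of mislabeled vertices. The optimum is $\mathrm{OPT}=\sum_v\mathbb E[1-\max_a\mu_v(a)]$.

Throughout, $\eta\in(0,1)$. *Polynomial time* means $C_{P,Q}\,(n/\eta)^{O(1)}$ real arithmetic operations, with an absolute exponent.

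**Constants.** Let $\mathrm{Bh}(\nu,\nu')=-\ln\sum_t\sqrt{\nu(t)\nu'(t)}$ be the Bhattacharyya distance.

- $I$ is the least distance between two distinct distributions of the form $Q(\cdot\mid a,b)$.
- $J$ is the smaller of $1$ and the least distance between two rows of $P$.
- $\lambda$ is the largest value of $\ln\big(Q(t\mid a,b)/Q(t\mid a',b')\big)$.
- By linear independence there are functions $\varphi_b$ with $\mathbb E\,\varphi_b(z_v)=\mathbf 1[x_v=b]$. Put $\Phi=\max_z\sum_b|\varphi_b(z)|$.

Set $c=1/200$, $\kappa=\min(I,J)$, and
$$\rho=\frac{c\kappa}{16q},\qquad \ell=\ln\frac1\rho,\qquad B=\frac{20\ell}{c},\qquad k=\Big\lceil\frac BI\Big\rceil,$$
$$\tau=\frac{2I}{\Phi^2\lambda^2(1+k\lambda^2)},\qquad m_0=\Big\lceil\max\Big(\frac{B}{\tau I},\frac{Bk}{J}\Big)\Big\rceil,\qquad \Delta=k+m_0 .$$
In the binary model with $\gamma\le1/4$, we have $I=\Theta(\gamma^2)$, $J=\Theta(\varepsilon^2)$, $\lambda=\Theta(\gamma)$ and $\Phi=1/(2\varepsilon)$. This gives the bound on $\Delta$ stated above. The condition for Case E follows from $I\ge\frac12\ln\frac1{4p}$.

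We also use
$$\Gamma=k\lambda+2\tau\Phi\lambda,\qquad L=4\Big(k+1+\ln\frac{4q^2n^2}{\eta}\Big),\qquad \Lambda=30L+4\Gamma .$$

**Moves.** Fix a graph $K$. For a vertex set $S$, let $N[S]$ be its closed neighborhood and $\partial S$ its edge boundary.

A *move* of a labeling $y$ is any labeling $y'$, and its *support* is $S=\{v:y'_v\ne y_v\}$. The *components* of the move are obtained by changing $y$ to $y'$ on one component of $K[S]$. A move with exactly one component is *connected*. An edge is *changed* if $Q_e(\cdot\mid y')\ne Q_e(\cdot\mid y)$. By separation, every edge of $\partial S$ is changed.

Let $\mathcal S(A)$ be the family of vertex sets, including $\emptyset$, all of whose components meet $A$. Let $\mathcal M_y(A)$ be the set of moves of $y$ with support in $\mathcal S(A)$.

In Case E we assume that $G$ is connected. Otherwise we treat each component separately, with $\eta/n$ in place of $\eta$.

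## 3 Related Work

**Structured Prediction.** Globerson et al. (2015) obtain the optimal order $\Theta(p^2n)$ on square grids. Foster et al. (2018) obtain error $\tilde O(pn)$ on connected graphs, and near-optimal rates on graphs with suitable tree decompositions. They also note that minimum degree $\Omega(\log n)$ makes the error vanish. At constant degree the optimal error is linear in $n$, and we match it up to $\eta$. Bello and Honorio (2019) give conditions for recovering all labels exactly.

**Information–Computation Gaps.** The closest result is that of El Alaoui and Montanari (2021). For graph sequences with a tame amenable local limit, and almost every rate of revealed labels, local algorithms approximate the marginals on average over the vertices. Their edge channel is arbitrary, while ours must be separating. Our graphs may be expanders or have unbounded degree, and our guarantee holds at all vertices at once. Bandeira et al. (2026) prove fast mixing for Gaussian $\mathbb Z_2$ synchronization on the complete graph when the side information is strong enough.

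**Approximate Counting.** Expanding around a ground state is the basis of polymer algorithms (Helmuth et al., 2020; Jenssen et al., 2020; Galanis et al., 2021). There the ground states are known and the weights decay deterministically. Here the ground state must be found, and the noise leaves some moves with weight close to one. Helmuth et al. (2021) treat Ising models of bounded degree with strong random fields.

**Predictions and Borrowed Techniques.** Weakly correlated vertex predictions were used for MaxCut by Cohen-Addad et al. (2024). We take edge votes, the degree threshold, and the charging of neighborhoods to exponentially unlikely errors from Aamand et al. (2025). Several classical ideas also appear:

- Maintaining an optimum under insertions resembles iterative compression (Reed et al., 2004).
- Lemma 4.2 is a condition of Kotecký–Preiss (1986) type. We prove it by random generation, as Karger (1993) did for cuts.
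- Section 5 truncates a polymer identity (Gruber and Kunz, 1971) in the manner of Weitz (2006).
- Section 6 exchanges disagreement clusters, as in van den Berg (1993).

## 4 MAP Inference

**Theorem 4.1.** *In Cases H and E, for every $x$, Algorithm 1 runs in polynomial time and returns an exact maximizer of $H$ with probability at least $1-\eta$.*

> **Algorithm 1: VoteAndRepair**
> 1. Order the vertices.
>    - *Case H.* Repeat until all vertices are placed. If an unplaced vertex has at least $k$ placed neighbors, place it and call $k$ of them its *parents*. Otherwise place any vertex $v$ as a *root*, and let each unplaced neighbor $u$ of $v$ cast a *vote* $(v,u)$.
>    - *Case E.* Here $k=1$. Use a breadth-first tree, with one root and no votes.
> 2. Let $K$ consist of the roots and no edges. Activate all votes. Compute a maximizer $y$ of the objective $F$ in (1), one root at a time.
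> 3. Perform these updates in order: add each non-root with its parent edges; add each remaining edge; deactivate each vote. For every update:
>    - Let $A$ be, respectively, the parents, the two endpoints, or the root voted on.
>    - In the graph before the update, list the moves in $\mathcal M_y(A)$ of cost at most $\Lambda$.
>    - Replace $y$ by the listed move that is best for the updated objective, giving any new vertex its best label.
> 4. Return $y$.

**Algorithm.** Let $Q_{vu}(\cdot\mid a,b)$ be the distribution on the edge $uv$ when $v$ has label $a$ and $u$ has label $b$. The vote $(v,u)$ gives label $a$ the score
$$g_{vu}(a)=\sum_b\varphi_b(z_u)\ln Q_{vu}(Y_{uv}\mid a,b).$$
In the binary model this is a vote for $Y_{uv}z_u$.

A *stage* consists of the current graph $K$ and the active votes. Its objective is
$$F(y)=H_K(y)+2\tau\sum_{(v,u)\text{ active}}g_{vu}(y_v),\tag{1}$$
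where $H_K$ keeps the terms of $H$ belonging to vertices and edges of $K$. The sequence of stages depends only on $G$ and the channels. There are at most $n+2|E|\le n^2$ updates, and at the end $K=G$ and $F=H$.

Let $R$ be the set of roots in Case H, and let $R=\emptyset$ in Case E. In a given stage, the *degree* of a set $W$ and the *cost* of a move with support $S$ are
$$d(W)=I|\partial W|+J|W|+B|R\cap W|,$$
$$D(y,y')=I\cdot\#\{\text{changed edges}\}+J|S|+B|R\cap S|.$$
The function $d$ is subadditive under unions. The cost $D$ is a metric and adds over the components of a move, as does $F(y')-F(y)$ when $F(y)$ is finite. Moreover,
$$\kappa|N[S]|\le d(S)\le D(y,y').\tag{2}$$
A move is *light* if its cost is at most $\Lambda$, and *heavy* otherwise.

**Analysis.** The theorem follows from three lemmas, each valid in every stage.

**Lemma 4.2 (Few Light Moves).** *Let $y$ be any labeling and $A$ any vertex set.*

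*(a) We have $\sum_{y'\in\mathcal M_y(A)}e^{-cD(y,y')}\le q\,e^{c\kappa|A|}$. The factor $q$ can be dropped if moves supported on all of $K$ are omitted. In Case H, the sum over connected moves whose support contains a given vertex is at most $c\kappa$.*

*(b) We have $\sum_{W\in\mathcal S(A)}e^{-c\,d(W)}\le q\,e^{c\kappa|A|}$.*

*(c) All connected light moves of $y$ can be listed in polynomial time, with failure probability at most $\eta/(4n^2)$.*

**Lemma 4.3 (Evidence Against a Move).** *For every fixed $y$,*
$$\mathbb E\,e^{(F(y)-F(x))/4}\le e^{-D(x,y)/4}.$$

**Lemma 4.4 (Stability of Maximizers).** *Fix $A$ with $|A|\le k+1$. With probability at least $1-\eta/(4n^2)$, the following holds for every maximizer $\hat y$ of $F$, every $W\in\mathcal S(A)$, and every $y$ that agrees with $\hat y$ outside $W$:*
$$F(y)-F(\hat y)\le-\tfrac25D(\hat y,y)+\tfrac2{25}\,d(W)+2L.\tag{3}$$

**Lemma 4.2** holds because a non-root is determined by its parents unless many of its edges change. A move therefore makes free choices only where it pays order $B$ for them.

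**Lemma 4.3** is where the votes enter. While $K$ is incomplete, they supply the evidence $B$ at each root. Once $K=G$, the high degree of the roots supplies that evidence, and the votes can be withdrawn.

**Lemma 4.4** does not require the support of $y$ to be connected. Section 5 uses this.

**Proof of Theorem 4.1.** Let $\mathcal G$ be the event that all of the following hold:

- Inequality (3) holds before every update, for the set $A$ of that update.
- Inequality (3) holds in the last stage for every singleton $A$.
- The listing of Lemma 4.2(c) succeeds in every stage, including the last.

These are at most $4n^2$ events, so $\Pr[\mathcal G]\ge1-\eta$. We show that on $\mathcal G$ the labeling $y$ remains a maximizer.

Suppose $y$ maximizes $F$ before an update. After maximizing over the label of any new vertex, the updated objective is $F+\psi$. Here $\psi$ depends only on the labels of $A$, and any two of its values differ by at most $\Gamma$.

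View a maximizer of $F+\psi$ as a move of $y$. A component that misses $A$ does not affect $\psi$. Since $y$ is optimal, it contributes at most zero to the change in $F$. Undoing all such components gives a maximizer $y'\in\mathcal M_y(A)$ of $F+\psi$, and $F(y')-F(y)\ge-\Gamma$.

Apply (3) with $W$ equal to the support of $y'$, and use (2):
$$-\Gamma\le-\tfrac8{25}D(y,y')+2L .$$
Hence $D(y,y')\le7L+4\Gamma\le\Lambda$, and the algorithm considers $y'$.

By Lemma 4.2(a), $\mathcal M_y(A)$ has at most $q\,e^{k+1+c\Lambda}$ light moves. This family is closed under deleting components. We can therefore generate it in polynomial time from the connected light moves, adding one component at a time. ∎

## 5 Marginal Inference

**Theorem 5.1.** *In Cases H and E there is a polynomial-time algorithm that, for every $x$, with probability at least $1-\eta$:*

1. *computes every marginal $\mu_v$ within total variation distance $\eta$;*
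2. *computes $\ln\sum_ye^{H(y)}$ within additive error $\eta$;*
3. *provides a polynomial-time sampler whose output is within total variation distance $\eta$ of $\mu$.*

**Algorithm.** Run Algorithm 1 to obtain $\hat y$, and work in the last stage. All moves below are moves of $\hat y$. For a move $y$, write $S_y$ for its support, $D(y)=D(\hat y,y)$, and $w(y)=e^{H(y)-H(\hat y)}$. For $A\subseteq U\subseteq V$, define
$$Z(U)=\sum_{y:\,S_y\subseteq U}w(y),\qquad r(U,A)=\frac{Z(U)}{Z(U\setminus A)}\ge1 .$$

A move supported in $U$ splits uniquely into two parts. The first part $y$ consists of the components that meet $A$. The second is an arbitrary move supported in $U\setminus(A\cup N[S_y])$. Weights multiply, so
$$r(U,A)=\sum_{\substack{y\in\mathcal M_{\hat y}(A)\\ S_y\subseteq U}}\frac{w(y)}{r\big(U\setminus A,\;N[S_y]\cap(U\setminus A)\big)},\tag{4}$$
where $y=\hat y$ contributes $1$. We evaluate (4) under a budget.

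> **Algorithm 2: Ratio$(U,A,\beta)$**
> 1. Set $s\leftarrow1$.
> 2. For each $y\in\mathcal M_{\hat y}(A)$ with $\emptyset\ne S_y\subseteq U$ and $D(y)\le\beta$, add to $s$ the term
> $$w(y)\,\big/\,\mathrm{Ratio}\big(U\setminus A,\;N[S_y]\cap(U\setminus A),\;\beta-D(y)\big).$$
> 3. Return $s$.

**Analysis.** A *chain* from $(U_1,A_1)$ is a possibly empty sequence of moves $y_1,\dots,y_j$ with nonempty supports $S_i$, such that
$$S_i\in\mathcal S(A_i),\qquad S_i\subseteq U_i,\qquad U_{i+1}=U_i\setminus A_i,\qquad A_{i+1}=N[S_i]\cap U_{i+1}.$$
Its cost is $\sum_iD(y_i)$ and its weight is $\prod_iw(y_i)$.

**Lemma 5.2 (Few Chains).** *The sum of $e^{-2c\cdot\mathrm{cost}}$ over all chains from $(U,\{v\})$ is at most $2q$.*

**Lemma 5.3 (Heavy Chains).** *On $\mathcal G$, a chain from $(U,\{v\})$ of cost $T$ has weight at most $e^{2L-3T/25}$.*

We first deduce the theorem.

**Proof of Theorem 5.1.** Work on $\mathcal G$. The recursive calls made by $\mathrm{Ratio}(U,\{v\},\Lambda)$ correspond to chains of cost at most $\Lambda$. By Lemma 5.2 there are at most $2q\,e^{2c\Lambda}$ of them. The moves are generated as in Section 4, so the running time is polynomial.

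Let $\mathrm{err}(U,A,\beta)$ be the $\ell_1$ distance between the terms of (4) and the terms summed by Algorithm 2, with omitted terms counted as zero. It bounds the error of the returned value. Exact and computed ratios are at least $1$, and $t\mapsto1/t$ is $1$-Lipschitz on $[1,\infty)$. Therefore
$$\mathrm{err}(U,A,\beta)\le\sum_{D(y)>\beta}w(y)+\sum_{0<D(y)\le\beta}w(y)\cdot\mathrm{err}(\text{recursive call for }y).$$
Unrolling this bounds $\mathrm{err}(U,\{v\},\Lambda)$ by the total weight of chains of cost above $\Lambda$. Since $3/25-2c\ge1/10$, the two lemmas give, for all $U$ and all $v\in U$,
$$\mathrm{err}(U,\{v\},\Lambda)\le2q\,e^{2L-\Lambda/10}\le2q\,e^{-L}\le\eta/n.\tag{5}$$

*Partition function.* Deleting the vertices one at a time writes $Z(V)$ as a product of $n$ ratios $r(U,\{v\})$. By (5), each logarithm is computed within $\eta/n$. Finally, $\sum_ye^{H(y)}=e^{H(\hat y)}Z(V)$.

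*Marginals.* Draw a move supported in $U$ with probability proportional to $w$. The terms of (4) with $A=\{v\}$, once normalized, give the distribution of its component at $v$, which may be trivial. The terms sum to at least $1$. By (5), normalizing the computed terms approximates this distribution within total variation distance $\eta/n$. For $U=V$ this determines $\mu_v$ to the same accuracy.

*Sampling.* Start with $U=V$. Choose $v\in U$, draw its component $y$ as above, apply it, and delete $\{v\}\cup N[S_y]$ from $U$. Repeat until $U$ is empty. With exact terms this samples $\mu$. There are at most $n$ rounds, so the total error is at most $\eta$. ∎

**Proof of Lemma 5.2.** Let $\Psi(U,A)$ be the sum for chains from $(U,A)$. We show by induction on $|U|$ that $\Psi(U,A)\le e^{c\kappa|A|}$ whenever $U\ne V$.

If $A=\emptyset$, only the empty chain exists. Otherwise split on the first move, letting $y=\hat y$ stand for the empty chain. By induction and (2),
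$$\Psi(U,A)\le\sum_{y}e^{-2cD(y)}e^{c\kappa|N[S_y]|}\le\sum_ye^{-cD(y)},$$
where $y$ ranges as in (4). Lemma 4.2(a) bounds this by $e^{c\kappa|A|}$ if $U\ne V$, and by $q\,e^{c\kappa|A|}$ if $U=V$. For $|A|=1$, both bounds are at most $2q$. ∎

**Proof of Lemma 5.3.** The claim is trivial for the empty chain. Otherwise let $W=\bigcup_iS_i$. The set $S_1$ is connected and contains $v$, and each component of $S_{i+1}$ meets $N[S_i]$. So $W\in\mathcal S(\{v\})$. By subadditivity and (2), $d(W)\le T$.

The set $U_{i+2}$ is disjoint from $N[S_i]$. Hence supports whose indices have the same parity are pairwise disjoint and non-adjacent. The odd moves combine into a single move, and so do the even ones. The weights of these two moves multiply to the weight of the chain, and their costs sum to $T$.

One of the two has cost at least $T/2$. By (3), its weight is at most $\exp(-T/5+2T/25+2L)$. The other has weight at most $1$, because $\hat y$ is a maximizer. ∎

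## 6 Hamming Error

**Theorem 6.1.** *There is a polynomial-time estimator whose expected Hamming error is at most*

*(a) $\mathrm{OPT}+\eta$ in Cases H and E;*

*(b) $\mathrm{OPT}+2(\Delta+1)\,n_{<4\Delta}+\eta$ on every graph, for all channels in Definition 1.1.*

**Algorithm.** For (a), apply Theorem 5.1 with accuracy $\eta/(3n)$ and maximize each computed marginal. For (b), repeatedly delete a vertex that has fewer than $\Delta$ remaining neighbors. Apply (a) to the graph that remains, and label the deleted vertices arbitrarily.

**Analysis.** We must bound the value of the observations that were discarded.

**Lemma 6.2 (Value of Revealed Labels).** *In Case H, revealing the labels of a fixed set $M$ lowers the Bayes error by at most $|M|$.*

**Proof of Theorem 6.1.** For (a), maximizing an approximate marginal loses at most $2\eta/(3n)$ per vertex. Failure of the algorithm adds at most $n\cdot\eta/(3n)$.

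For (b), let $X$ be the deleted set. Charge each edge touching $X$ to its first deleted endpoint. This shows that at most $\Delta|X|$ edges touch $X$. The degrees in $X$ therefore sum to at most $2\Delta|X|$, so $|X|\le2n_{<4\Delta}$.

Let $G'=G-X$, which is empty or in Case H. Let $M$ be the set of vertices of $G'$ adjacent to $X$, so $|M|\le\Delta|X|$. Given $x_M$, the discarded observations are independent of the labels and observations of $G'$. Hence $\mathrm{OPT}(G)$ is at least the Bayes error of $G'$ with $x_M$ revealed. By Lemma 6.2, $\mathrm{OPT}(G')\le\mathrm{OPT}(G)+|M|$. Our error is at most
$$\mathrm{OPT}(G')+\eta+|X|\le\mathrm{OPT}(G)+(\Delta+1)|X|+\eta.\qquad∎$$

**Proof of Lemma 6.2.** Condition on the observations, so that $x\sim\mu$, and draw an independent $x'\sim\mu$. Exchange the labels of $x$ and $x'$ on every component of their disagreement set that meets $M$. This operation is an involution, and it preserves $\mu(x)\mu(x')$.

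Let $x''$ be the image of $x'$. Then $x''\sim\mu$ and $x''_M=x_M$. Thus, given $x_M$, the pair $(x',x'')$ couples $\mu$ with $\mu(\cdot\mid x_M)$. The decrease in Bayes error is at most
$$\sum_v\mathbb E\,d_{\mathrm{TV}}\big(\mu_v,\mu_v(\cdot\mid x_M)\big)\le\sum_{u\in M}\mathbb E|C_u|,$$
where $C_u$ is the disagreement component containing $u$, or is empty.

Now fix $x$ and a connected move $y$ of $x$ with support $S\ni u$. Resetting $S$ to $x$ maps the labelings that agree with $y$ on $N[S]$ injectively to labelings that agree with $x$ on $N[S]$. So the posterior probability that $y$ is a component of $x'$ is at most
$$\min\big(1,e^{H(y)-H(x)}\big)\le e^{(H(y)-H(x))/4}.$$
By Lemma 4.3, its expectation is at most $e^{-D(x,y)/4}$. Using (2), the inequality $te^{-t/8}\le3$, and Lemma 4.2(a),
$$\mathbb E|C_u|\le\sum_y\frac{D(x,y)}\kappa e^{-D(x,y)/4}\le\frac3\kappa\sum_ye^{-cD(x,y)}\le3c\le1.\qquad∎$$

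## A Probability Facts

**Fact A.1 (Hoeffding's lemma).** *If $|X|\le a$, then $\mathbb E e^{tX}\le\exp(t\,\mathbb EX+t^2a^2/2)$.*

**Fact A.2.** *If $|\ln(\nu'/\nu)|\le\lambda$ everywhere, then $2\,\mathrm{Bh}(\nu,\nu')\le\mathrm{KL}(\nu\|\nu')\le\lambda^2/2$.*

**Proof.** Let $X=\ln(\nu'/\nu)$ under $\nu$, so $\mathbb EX=-\mathrm{KL}(\nu\|\nu')$. The lower bound is Jensen's inequality for $\mathbb Ee^{X/2}$. The upper bound is Fact A.1 applied to $\mathbb Ee^X=1$. ∎

## B Proofs from Section 4

### Proof of Lemma 4.2

In every stage, each non-root of $K$ is joined in $K$ to its $k$ parents. In Case E, $K$ is connected.

*A random move.* Make the following choices independently.

- Each vertex $u$ draws a *proposal*. It equals each label other than $y_u$ with probability $\rho$, and equals $y_u$ otherwise.
- Each root is *fresh*. Each non-root is fresh with probability $\rho$, and otherwise points to a uniformly random parent.

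Define a labeling $\sigma$ in the vertex order. A fresh vertex takes its proposal. If $u$ points to $u'$, then $u$ takes the label that leaves the edge $uu'$ unchanged given $\sigma_{u'}$. By separation there is at most one such label. If there is none, set $\sigma_u=y_u$. Note that $\sigma_{u'}=y_{u'}$ forces $\sigma_u=y_u$.

We claim that every connected move $y'$ satisfies
$$\Pr[y'\text{ is a component of }\sigma]\ge\rho\,e^{-cD(y,y')/2}.\tag{6}$$

Let $S$ be the support of $y'$, and let $m$ be its number of changed edges. For a non-root $u$, let $b_u$ count its changed parent edges. Then $\sum_ub_u\le m$, and $b_u=0$ outside $N[S]$. Call $u$ *deviant* if $b_u>k/2$. The number $h$ of deviants is at most $2m/k$.

First require that every deviant is fresh, and that every other non-root of $N[S]$ points along an unchanged edge. Since $1-t\ge e^{-2t}$ on $[0,1/2]$, this has probability at least
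$$\rho^h(1-\rho)^{|N[S]|}e^{-2m/k}.$$
All edges of $\partial S$ are changed, so no pointer now crosses $\partial S$.

Next condition on the pointers and impose two requirements on the proposals. Each fresh vertex of $S$, which is a root or a deviant, must propose its label in $y'$. Each pointer path starting in $N[S]\setminus S$ ends at a fresh vertex outside $S$, which must propose its label in $y$. The second requirement involves at most $|N[S]|$ vertices.

Under these requirements, induction along the pointers gives $\sigma=y'$ on $N[S]$. So $y'$ is a component of $\sigma$. In both Case H and Case E, $S$ contains at most $|R\cap S|+1$ roots. The probability in (6) is therefore at least
$$\rho^{|R\cap S|+1+2h}\,(1-q\rho)^{2|N[S]|}\,e^{-2m/k}.$$
Since $\ell\ge2$, its negative logarithm is at most
$$\ell+\ell|R\cap S|+\frac{5\ell}km+4q\rho|N[S]|.$$
We have $\ell\le cB/4$ and $5\ell/k\le cI/4$, so the two middle terms total at most $cD(y,y')/4$. Since $4q\rho=c\kappa/4$, the last term has the same bound by (2). This proves (6).

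*Part (a).* At most one component of $\sigma$ contains a given vertex $v$. Summing (6) over the connected moves through $v$ gives
$$\sum_{y'}e^{-cD(y,y')/2}\le1/\rho.\tag{7}$$

Call a connected move *exceptional* if its cost is below $B$.

- In Case H there are none. The earliest vertex of the support is a root or has $k$ changed parent edges, and $Ik\ge B$.
- In Case E we have $I\ge B$, so an exceptional move changes no edge. It is then supported on all of $K$ and determined by its label at the root. There are at most $q-1$ such moves.

By (7), the non-exceptional connected moves through $v$ satisfy
$$\sum_{y'}e^{-cD(y,y')}\le e^{-cB/2}/\rho=\rho^9\le c\kappa .$$
A member of $\mathcal M_y(A)$ is either exceptional or a collection of non-exceptional connected moves that meet $A$. Costs add, so members of the second kind contribute at most $\prod_{y'}(1+e^{-cD(y,y')})\le e^{c\kappa|A|}$, where the product is over those connected moves. The exceptional members contribute at most $q-1$.

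*Part (b).* The argument above uses only two properties of the channel: it is separating, and it has at most $q$ labels. Apply the argument, with the same constants, to two labels and the parity channel. There a move with support $W$ changes exactly $\partial W$, so its cost is $d(W)$.

*Part (c).* Put $N_0=e^{c\Lambda/2}/\rho$. By (7) there are at most $nN_0$ connected light moves. By (6) each is a component of $\sigma$ with probability at least $1/N_0$. Hence $\lceil N_0\ln(4n^3N_0/\eta)\rceil$ independent draws reveal all of them, except with probability $\eta/(4n^2)$. ∎

### Proof of Lemma 4.3

View $y$ as a move of $x$, with support $S$ and $m$ changed edges. By independence,
$$\mathbb E\,e^{(H_K(y)-H_K(x))/2}\le e^{-Im-J|S|}.\tag{8}$$
In Case E there are no votes and $R=\emptyset$, so Jensen's inequality finishes the proof. Assume Case H.

When a root is placed, every unplaced vertex has fewer than $k$ placed neighbors. Consequently, each root receives at least $\Delta-k=m_0$ votes, and each vertex casts at most $k$ votes.

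Fix a voter $u$. Let $v_1,\dots,v_j$ be the roots in $S$ for which it has an active vote, so $j\le k$. Put
$$X_i=g_{v_iu}(y_{v_i})-g_{v_iu}(x_{v_i}).$$
These variables have three properties.

- Given $z_u$, they are independent, and $|X_i|\le\Phi\lambda$.
- For each $b$, the expectation of $\ln\big(Q_{v_iu}(Y_{uv_i}\mid y_{v_i},b)/Q_{v_iu}(Y_{uv_i}\mid x_{v_i},b)\big)$ is a difference of two KL divergences. Each lies in $[0,\lambda^2/2]$ by Fact A.2. Hence $|\mathbb E[X_i\mid z_u]|\le\Phi\lambda^2/2$.
- Since $\mathbb E\varphi_b(z_u)=\mathbf 1[b=x_u]$, separation and Fact A.2 give
$$\mathbb EX_i=-\mathrm{KL}\big(Q_{v_iu}(\cdot\mid x_{v_i},x_u)\,\|\,Q_{v_iu}(\cdot\mid y_{v_i},x_u)\big)\le-2I.$$

Apply Fact A.1 to each $X_i$ given $z_u$, and then to the sum of the conditional means. By the choice of $\tau$,
$$\mathbb E\,e^{\tau\sum_iX_i}\le\exp\Big(-2\tau Ij+\frac{\tau^2j\Phi^2\lambda^2}2+\frac{\tau^2j^2\Phi^2\lambda^4}8\Big)\le e^{-\tau Ij}.$$

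The votes of $u$ use only $z_u$ and edges whose later endpoint is $u$. Different voters are therefore independent. Let $N_S$ be the number of active votes for roots in $S$. The Cauchy–Schwarz inequality and (8) give
$$\mathbb E\,e^{(F(y)-F(x))/4}\le\exp\Big(-\tfrac12\big(Im+J|S|+\tau IN_S\big)\Big).\tag{9}$$

If all votes are active, then $\tau IN_S\ge\tau Im_0|R\cap S|\ge B|R\cap S|$. So (9) is at most $e^{-D(x,y)/2}$.

Otherwise $K=G$. Every vote originally cast for a root in $S$ comes from a vertex of $S$ or along an edge of $\partial S$. Thus
$$m_0|R\cap S|\le k|S|+|\partial S|.$$
Since $I\ge B/k\ge J/k$, it follows that
$$Im+J|S|\ge\frac Jk\big(|\partial S|+k|S|\big)\ge\frac{Jm_0}k|R\cap S|\ge B|R\cap S|.$$
Hence $Im+J|S|\ge D(x,y)/2$, and (9) is at most $e^{-D(x,y)/4}$. ∎

### Proof of Lemma 4.4

*Stability at the truth.* We first show that, with the stated probability, every $W\in\mathcal S(A)$ and every $y$ that agrees with $x$ outside $W$ satisfy
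$$F(y)-F(x)\le-\tfrac12D(x,y)+8c\,d(W)+L.\tag{10}$$
By Lemma 4.3 and Markov's inequality, a fixed pair $(W,y)$ violates (10) with probability at most
$$\exp\big(-D(x,y)/8-2c\,d(W)-L/4\big).$$
Every such $y$ lies in $\mathcal M_x(W)$. By Lemma 4.2(a) and (2), the sum of $e^{-D(x,y)/8}$ over these $y$ is at most $q\,e^{c\,d(W)}$. Summing over $W$ with Lemma 4.2(b), the failure probability is at most $q^2e^{k+1-L/4}=\eta/(4n^2)$.

*Transfer to a maximizer.* Assume (10), and let $\hat y$, $W$ and $y$ be as in the lemma. Let $T$ be the union of those components of $\{v:\hat y_v\ne x_v\}$ that meet $N[W]$. Define two labelings:

- $x^1$ equals $\hat y$ on $T$ and $x$ elsewhere.
- $x^2$ equals $y$ on $W$ and $x^1$ elsewhere.

The labelings $x^1$ and $\hat y$ agree on $N[W]$. Therefore
$$F(y)-F(\hat y)=F(x^2)-F(x^1),\qquad D(\hat y,y)=D(x^1,x^2).$$
Resetting $\hat y$ to $x$ on $T$ changes $F$ by $F(x)-F(x^1)$. Since $\hat y$ is a maximizer, $F(x^1)\ge F(x)$.

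Both $x^1$ and $x^2$ agree with $x$ outside $W\cup T$. This set belongs to $\mathcal S(A)$, and $d(W\cup T)\le d(W)+D(x,x^1)$. Applying (10) twice, with $16c=2/25$, gives
$$\begin{aligned}
F(x^2)-F(x^1)&\le\big(F(x^2)-F(x)\big)+\big(F(x^1)-F(x)\big)\\
&\le-\tfrac12\big(D(x,x^2)+D(x,x^1)\big)+\tfrac2{25}\big(d(W)+D(x,x^1)\big)+2L\\
&\le-\tfrac25\big(D(x,x^2)+D(x,x^1)\big)+\tfrac2{25}\,d(W)+2L .
\end{aligned}$$
The triangle inequality for $D$ now yields (3). ∎
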